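# THE BEST MEAN-SQUARE RATE OF SEMI-ITERATIVE METHODS WITH RESPECT TO GAUSSIAN RANDOM RELAXATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines how much a semi-iterative method can gain when the basic iteration relaxes the residual along Gaussian random directions. Consider

$$Au=f, \tag{1}$$

where $A$ is a real nonsingular matrix of order $d$. Let $W_0,W_1,\dots$ be independent copies of $b^{-1}\sum_{l=1}^b x_lx_l^T$, the $x_l$ being independent standard normal vectors. A step of *random relaxation* replaces $u$ by $u-\omega W_j(Au-f)$. A *semi-iterative method* with respect to this iteration is any scheme

$$u_n=u_0-\sum_{j<n}h_{nj}W_j(Au_j-f) \tag{2}$$

whose real coefficients are fixed in advance. It is *stationary* if $h_{nj}$ depends only on $n-j$. The form (2) includes variable factors, momentum of any order, restarts and averaging. For positive definite $A$, multiplying the errors by $A^{1/2}$ turns (2) into the general stochastic gradient method with preassigned coefficients for noiseless least squares, with $N(0,A)$ data in batches of $b$.

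When $W_j$ is replaced by $I$, the answer is classical. Varga [9] treated eigenvalues in an interval, where Chebyshev polynomials are best, and in a disk, where Zarantonello's lemma shows that repetition of the basic method is best. For a general spectral set the best rate is a value of its Green's function, and a conformal map produces an optimal stationary method when the complement of the set is simply connected [2].

In the random case the residual polynomial governs only the mean of the error, and two methods with the same polynomial may behave quite differently. Particular methods have been analyzed. Let $A$ be positive definite, with least eigenvalue $m$ and condition number $\kappa$, and let $b=1$. Nesterov and Spokoiny [7] need $O(d\sqrt\kappa)$ steps per digit, and Jain et al. [5] need $O(\sqrt{d\operatorname{tr}A/m})$. Yue et al. [13] state a bound of order $\operatorname{tr}A^{1/2}/\sqrt m$, apart from logarithmic factors. Ordinary momentum may give no gain in order [6]. Closest to our work, Yarotsky [11], following [12], described stationary methods by contours in the spectral plane and used contours with corners to accelerate convergence on power-law spectra. Lower bounds for exact matrix-vector products, such as [1], do not measure the cost of sampling. To our knowledge the best rate among all methods (2) has not been determined.

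We obtain three results.

1. For a class of real normal matrices whose eigenvalues fill a continuum with simply connected complement containing $0$, the best mean-square rate is exactly the value of a convex extremal problem for subharmonic functions. A stationary method attains it (Theorem 1).
2. If $d$ is even and it is known only that $\|I-A\|\le\rho<1$, then for every $n$ the best method is random relaxation with one fixed factor, repeated $n$ times (Theorem 2).
3. If $A$ is symmetric and its $k$th largest eigenvalue is known only to lie in $[m,a_k]$, where $m>0$ and $\kappa=a_1/m\ge2$, then the least number of steps per digit is, within absolute constant factors,
$$\sqrt\kappa+\frac1{b\sqrt m}\Big(\sum_{k=1}^d\frac{a_k^{1/4}}{\sqrt k}\Big)^2 .$$
An explicit method attains this order with $O(\log\kappa)$ stored vectors (Theorem 3).

The lower bounds allow unlimited storage, but they concern preassigned coefficients only. Some such restriction is necessary, since $d$ samples determine the solution of a noiseless least-squares problem.

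**2. Description of the problem.** Let $\mathcal C$ be a class of real normal matrices of order $d$, and let $\Sigma$ be the closure of the set of all their eigenvalues. We assume that $\Sigma$ is compact and $0\notin\Sigma$, and write $X$ for its complement in the Riemann sphere. With $e_n=u_n-A^{-1}f$, put

$$\varepsilon_n=\inf_h\ \sup_{A\in\mathcal C}\ \sup_{\|e_0\|=1}\big(\mathbb E\|e_n\|^2\big)^{1/2}.$$

Running one method after another shows that $\varepsilon_{n+n'}\le\varepsilon_n\varepsilon_{n'}$. The *best rate of convergence* is therefore

$$R=\lim_{n\to\infty}\Big(-\frac1n\log\varepsilon_n\Big)=\sup_n\Big(-\frac1n\log\varepsilon_n\Big). \tag{3}$$

Let $A$ have eigenvalues $\lambda_i$ and orthonormal complex eigenvectors $\varphi_i$. Write

$$\xi_i(t)=\varphi_i^*e_t,\qquad \eta_i(t)=\varphi_i^*(W_t-I)Ae_t,\qquad y_i(t)=\mathbb E|\lambda_i\xi_i(t)|^2,$$

and $S(t)=\sum_iy_i(t)=\mathbb E\|Ae_t\|^2$. Then

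$$\xi_i(t)=\xi_i(0)-\sum_{j<t}h_{tj}\big(\lambda_i\xi_i(j)+\eta_i(j)\big). \tag{4}$$

For fixed $i$ the $\eta_i(t)$ are martingale differences, so they are orthogonal to one another and to constants. For a fixed vector $r$, the covariance of $W_tr$ is $(\|r\|^2I+rr^T)/b$. Hence

$$\mathbb E|\eta_i(t)|^2=\big(S(t)+y_i(t)\big)/b. \tag{5}$$

We call a nonnegative function $v$ on $\Sigma$ *admissible* if the eigenvalues of every $A\in\mathcal C$ satisfy $v(\lambda_i)<b$ and

$$\sum_{i=1}^d\frac{v(\lambda_i)}{b-v(\lambda_i)}\le1. \tag{6}$$

This implies $v(\lambda_i)\le b/2$ and $\sum_i v(\lambda_i)\le b$. It is implied by $\sum_i v(\lambda_i)\le b/2$.

Let $\mathcal P$ be the convex set of subharmonic functions $p\ge0$ on the plane that vanish near $\Sigma$, satisfy $p(\bar w)=p(w)$, and are at most $\log|w|+O(1)$ at infinity. We use standard facts about such functions from [4, 8]. The Riesz measure $\nu=\Delta p/2\pi$ has mass at most one, and

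$$p(w)-p(w')=\int\log\Big|\frac{w-\zeta}{w'-\zeta}\Big|\,d\nu(\zeta). \tag{7}$$

For $\lambda\in\Sigma$ define

$$v_p(\lambda)=\int\frac{|\lambda|^2}{|w-\lambda|^2}\,d\nu(w)=\frac1{2\pi}\int\frac{4|\lambda|^2}{|w-\lambda|^4}\,p(w)\,d^2w. \tag{8}$$

Here $d^2w$ is area, and the second equality follows from Jensen's formula on circles about $\lambda$. The function $v_p$ is continuous on $\Sigma$.

**3. A bound for all methods.** The following lemma replaces the classical statement that the residual polynomial must be small on the spectrum.

**Lemma 1.** *If $0<q<1$ and $\varepsilon_n<q^n$, there is $p\in\mathcal P$ such that $p(0)=\log(1/q)$ and $v_p$ is admissible.*

**Proof.** Choose an $n$-step method whose worst root-mean-square error is $\delta<q^n$. Let $h=(h_{tj})_{0\le t,j<n}$, which is strictly lower triangular. Let $c=(h_{nj})_{0\le j<n}$, and let $\mathbf 1$ be the vector of ones. Put

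$$Q(w)=(I+wh)^{-1},\qquad P(w)=1-w\,c^TQ(w)\mathbf 1 .$$

Then $P$ is a real polynomial of degree at most $n$, and $\mathbb Ee_n=P(A)e_0$. Thus $|P|\le\delta$ on $\Sigma$. With $Z=q^{-n}e^{i\theta}$, define

$$p(w)=\frac1n\log^+\frac{|P(w)|}{q^n}=\frac1n\int_0^{2\pi}\log|1-ZP(w)|\,\frac{d\theta}{2\pi}.$$

We have $p\in\mathcal P$ and $p(0)=\log(1/q)$. If $w_j(\theta)$ are the roots of $ZP(w)=1$, counted with multiplicity, then

$$v_p(\lambda)=\frac{|\lambda|^2}n\int_0^{2\pi}\sum_j|\lambda-w_j(\theta)|^{-2}\,\frac{d\theta}{2\pi}. \tag{9}$$

Fix $A\in\mathcal C$ and $e_0\ne0$, and restart the method every $n$ steps. For $0\le t<n$ put

$$Y_i(t)=\sum_{k\ge0}q^{-2kn}y_i(t+kn),\qquad Y(t)=\sum_iY_i(t).$$

These sums are finite because $\delta<q^n$. Also $Y(t)>0$. Indeed, either $e_t=e_0$, or the last nonzero term of the sum in (2) contributes positive variance, by (5) and induction on $t$.

Fix $i$, and write $\lambda=\lambda_i$, $Q=Q(\lambda)$, $P=P(\lambda)$. Let $\xi^{(k)}$ and $\eta^{(k)}$ list the values of $\xi_i$ and $\eta_i$ at times $kn,\dots,kn+n-1$. Equation (4) gives

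$$\xi^{(k)}=\xi_i(kn)Q\mathbf 1-Qh\,\eta^{(k)},\qquad \xi_i(kn+n)=P\,\xi_i(kn)-c^TQ\,\eta^{(k)}.$$

It follows that

$$\xi^{(k)}=P^k\xi_i(0)Q\mathbf 1-\sum_{l=0}^kG^{(l)}\eta^{(k-l)},$$

where $G^{(0)}=Qh$ and $G^{(l)}=P^{l-1}Q\mathbf 1c^TQ$ for $l\ge1$. Put $G(\theta)=\sum_lZ^lG^{(l)}$ and $M_t=Y(t)+Y_i(t)$. Orthogonality, (5) and Parseval's identity yield

$$Y_i(t)\ge\frac{|\lambda|^2}b\sum_{s=0}^{n-1}M_s\int_0^{2\pi}|G_{ts}(\theta)|^2\,\frac{d\theta}{2\pi}. \tag{10}$$

The eigenvalues of $G(\theta)$ depend on the method only through its residual polynomial. To see this, let $\hat h=h+Z(1-Z)^{-1}\mathbf 1c^T$. The formulas for the inverse and determinant of a rank-one perturbation give

$$G(\theta)=Qh+\frac{Z\,Q\mathbf 1c^TQ}{1-ZP}=(I+\lambda\hat h)^{-1}\hat h,\qquad \det(I+w\hat h)=\frac{1-ZP(w)}{1-Z}.$$

So the nonzero eigenvalues of $\hat h$ are $-1/w_j(\theta)$, and those of $G(\theta)$ are $1/(\lambda-w_j(\theta))$.

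Divide (10) by $M_t$ and sum over $t$. The right side now contains the squared Frobenius norm of $M^{-1/2}G(\theta)M^{1/2}$, where $M=\operatorname{diag}(M_t)$. By Schur's inequality this is at least the sum of the squared moduli of the eigenvalues of $G(\theta)$. With $\pi_i(t)=Y_i(t)/Y(t)$, formula (9) therefore gives

$$\frac{v_p(\lambda_i)}b\le\frac1n\sum_t\frac{\pi_i(t)}{1+\pi_i(t)}\le\frac{\bar\pi_i}{1+\bar\pi_i},\qquad \bar\pi_i=\frac1n\sum_t\pi_i(t),$$

the second inequality by concavity. Hence $v_p(\lambda_i)<b$ and $v_p(\lambda_i)/(b-v_p(\lambda_i))\le\bar\pi_i$. Since $\sum_i\bar\pi_i=1$, we obtain (6). ∎

**4. Comparison with stationary methods.** A *generating pair* $(\psi,q)$ consists of a number $q\in(0,1)$ and a meromorphic map $\psi$ of the unit disk into $X$ such that

$$\psi(\bar z)=\overline{\psi(z)},\qquad\psi(0)=\infty,\qquad\psi(q)=0.$$

It defines a stationary method $h_{nj}=h_{n-j}$ and a function $v_\psi$ on $\Sigma$ by

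$$\sum_{j\ge1}h_jz^j=-\frac1{\psi(qz)},\qquad v_\psi(\lambda)=\sup_{r<1}\int_0^{2\pi}\Big|\frac\lambda{\lambda-\psi(re^{i\theta})}\Big|^2\frac{d\theta}{2\pi}. \tag{11}$$

The next lemma is a form of the frequency criterion for multiplicative noise; compare [10, 11].

**Lemma 2.** *Suppose that $v_\psi$ is admissible. Let $q<q'<1$ and $\alpha=(q/q')^2$. Then for every $A\in\mathcal C$ the method (11) satisfies*

$$\mathbb E\|Ae_n\|^2\le\frac{b\,q'^{\,2n}}{(1-q^2)(1-\alpha)^2}\,\|Ae_0\|^2 .$$

*In particular, $R\ge\log(1/q)$.*

**Proof.** In terms of formal generating functions, (4) reads $\xi_i(z)=B(z)\xi_i(0)-G(z)\eta_i(z)$, where

$$G(z)=\frac1{\lambda_i-\psi(qz)},\qquad B(z)=\frac{1-\lambda_iG(z)}{1-z}.$$

Put $v_i=v_\psi(\lambda_i)$. The Taylor coefficients of $G$ satisfy $G_0=0$ and $\sum_tq^{-2t}|\lambda_iG_t|^2=v_i$. Therefore $\sum_tq'^{-2t}|\lambda_iG_t|^2\le\alpha v_i$.

Since $\lambda_iG(1)=1$, we have $B_t=\sum_{s>t}\lambda_iG_s$, and so $|B_t|^2\le v_iq^{2t}/(1-q^2)$. Thus

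$$\sum_tq'^{-2t}|B_t|^2\le K,\qquad K=\frac b{2(1-q^2)(1-\alpha)}.$$

Let $Y_i=\sum_{t\le n}q'^{-2t}y_i(t)$ and $Y=\sum_iY_i$. By (5),

$$Y_i\le Ky_i(0)+\frac{\alpha v_i}b(Y+Y_i).$$

Because $v_i\le b/2$, this gives $Y_i\le2Ky_i(0)+\alpha Yv_i/(b-v_i)$. Summing and using (6), we find $(1-\alpha)Y\le2KS(0)$, which implies the assertion. ∎

For the rest of this section, suppose that $X$ is a simply connected domain and that $\Sigma$ has more than one point. We write $g_D$ for the Green's function of a domain $D$ with pole at infinity, extended by zero.

To join Lemmas 1 and 2, we must replace an arbitrary $p\in\mathcal P$ by the Green's function of a simply connected domain, without increasing $v_p$ at any point of $\Sigma$. We use the following theorem on Hele-Shaw flow, stated for injection at $0$ up to area $2\pi$.

**Theorem** (Hedenmalm and Shimorin [3]). *Let $\mu|dw|^2$ be a complete real-analytic conformal metric of negative curvature on the simply connected surface $X$. There is a Jordan domain $D\ni0$, relatively compact in $X$ and with analytic boundary, and a function $U$ on $X$, continuous except at $0$, such that*

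$$U>0\ \text{in }D,\qquad U=0\ \text{off }D,\qquad \Delta U=\mu\,1_D-2\pi\delta_0 . \tag{12}$$

At infinity these conditions are read in the coordinate $1/w$. The function $U$ solves an obstacle problem; the force of the theorem is that its positivity set is a Jordan domain.

If $\mu\ge\mu'$, the corresponding domains satisfy $D\subset D'$. Indeed, $U-U'$ is continuous, has compact support, and is subharmonic wherever it is positive, so $U\le U'$. In particular $D$ is unique, and it is symmetric about the real axis when $\mu$ is.

**Lemma 3.** *For every $p_0\in\mathcal P$ with $p_0(0)>0$ there is a generating pair, with $\psi$ univalent, such that $\log(1/q)\ge p_0(0)$ and $v_\psi\le v_{p_0}$ on $\Sigma$.*

**Proof.** Let $\mu_0|dw|^2$ be the hyperbolic metric of $X$, and put $I(p)=(2\pi)^{-1}\int p\mu_0\,d^2w$. Choose points $\ell_1,\dots,\ell_J\in\Sigma$, and $\epsilon>0$ with $\epsilon I(p_0)<p_0(0)$. Let $D_0$ be the domain (12) for $\epsilon\mu_0$. Let $O$ be a neighborhood of $\Sigma$, disjoint from $\overline{D_0}$, on which $p_0$ vanishes. Let $\mathcal P_O$ consist of the members of $\mathcal P$ that vanish on $O$. Consider the problem

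$$\text{maximize }\ p(0)-\epsilon I(p)\ \text{ over }p\in\mathcal P_O,\quad\text{subject to }\ v_p(\ell_j)\le v_{p_0}(\ell_j)\ \ (1\le j\le J). \tag{13}$$

All members of $\mathcal P_O$ are bounded by the Green's function of the exterior of one small disk in $O$. Hence $\mathcal P_O$ is compact in $L^1_{\rm loc}$. On this set $p(0)$ is upper semicontinuous, and $I(p)$ and $v_p(\ell_j)$ are continuous by (8) and dominated convergence. So (13) has a solution $p_*$, and

$$p_*(0)\ge p_0(0)-\epsilon I(p_0)>0. \tag{14}$$

The constraints are linear and hold strictly at $p=0$. There are therefore Lagrange multipliers $\gamma_j\ge0$ such that $p_*$ maximizes

$$\Lambda(p)=p(0)-\frac1{2\pi}\int p\mu\,d^2w$$

over all of $\mathcal P_O$, where, by (8) and the symmetry of $p$,

$$\mu=\epsilon\mu_0+\sum_j2\gamma_j|\ell_j|^2\big(|w-\ell_j|^{-4}+|w-\bar\ell_j|^{-4}\big).$$

Each form $|w-\ell|^{-4}|dw|^2$ is the squared modulus of the differential of $1/(w-\ell)$, which is holomorphic on $X$, including at infinity. Its density thus has a subharmonic logarithm in every conformal coordinate. This property is preserved by sums, and $\log\mu_0$ is strictly subharmonic. So $\mu|dw|^2$ has negative curvature. It is also complete and real-analytic.

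Let $D$ and $U$ be given by (12). Then $D$ is symmetric, $D\subset D_0$, and

$$\int_D\mu\,d^2w=2\pi,\qquad U(\zeta)-U(\infty)=\frac1{2\pi}\int_D\log\Big|1-\frac w\zeta\Big|\,\mu\,d^2w .$$

Integrate the last identity against the Riesz measure $\nu$ of $p\in\mathcal P_O$, and use (7). This gives

$$\Lambda(p)=\nu(\mathbb C)\,U(\infty)-\int U\,d\nu-\frac1{2\pi}\int_{X\setminus D}p\mu\,d^2w\ \le\ U(\infty). \tag{15}$$

Equality holds for $p=g_D$ if $\infty\in D$, and for $p=0$ otherwise. It must therefore hold for $p_*$.

It follows that $p_*$ is harmonic in $D\setminus\{\infty\}$ and vanishes almost everywhere off $D$. Since $\partial D$ is smooth, the submean inequality and upper semicontinuity show that $p_*$ vanishes at every finite point off $D$. If $\infty\notin D$, the Phragmén–Lindelöf principle gives $p_*=0$, contrary to (14). Hence $\infty\in D$. Equality in (15) now forces the Riesz mass of $p_*$ to be one, and so $p_*=g_D$.

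Map the unit disk conformally onto $D$, sending $0$ to $\infty$ and a positive number $q$ to $0$. This is a generating pair with $\log(1/q)=g_D(0)$. The Riesz measure of $g_D$ is harmonic measure at infinity, so $v_\psi=v_{p_*}$.

Finally, let $\epsilon\to0$, and let the sets $\{\ell_j\}$ increase to a dense subset of $\Sigma$. The resulting maps form a normal family. The numbers $\log(1/q)$ are at most $g_X(0)$ and obey (14). A subsequence therefore converges to a generating pair with $\log(1/q)\ge p_0(0)$, and the limit map is univalent by Hurwitz's theorem.

By (11), $v_\psi(\lambda)$ is a supremum of continuous functions of $(\psi,\lambda)$, and so is lower semicontinuous in both. The limit thus satisfies $v_\psi\le v_{p_0}$ on the dense set, and then on all of $\Sigma$. ∎

Let $R^*$ be the supremum of $p(0)$ over all $p\in\mathcal P$ with $v_p$ admissible. It is at most $g_X(0)$. It is positive, because small multiples of $(g_X-\delta)^+$, $0<\delta<g_X(0)$, qualify. Lemma 1 gives $R\le R^*$.

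Apply Lemma 3 to a maximizing sequence, and pass to a limit as at the end of its proof. We obtain a univalent generating pair with $v_\psi$ admissible and $\log(1/q)\ge R^*$. By Lemma 2, $\log(1/q)\le R$. We have established

**Theorem 1.** *Let $\mathcal C$ be a class of real normal matrices of order $d$. Suppose that $\Sigma$ is compact and has more than one point, and that its complement in the sphere is a simply connected domain containing $0$. Then*

$$R=\sup\{p(0):\ p\in\mathcal P,\ v_p\ \text{admissible}\}>0. \tag{16}$$

*No method (2) has worst-case root-mean-square error below $e^{-nR}$ at any step $n$. A stationary method, generated by a univalent map, has asymptotic rate exactly $R$.*

If admissibility is omitted, (16) is the classical formula $R=g_X(0)$. The whole effect of the randomness is thus the convex constraint (6).

**5. Eigenvalues confined to a disk.** Let $d$ be even and $0<\rho<1$. Let $\mathcal C$ consist of all real normal matrices of order $d$ with eigenvalues in $|\lambda-1|\le\rho$. Put

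$$\beta=\frac b{d+1},\qquad\omega=\frac\beta{1+\beta}=\frac b{b+d+1}.$$

Suppose that $p\in\mathcal P$ and $v_p$ is admissible. Applying (6) to a matrix whose eigenvalues are $\lambda$ and $\bar\lambda$, each taken $d/2$ times, we get $v_p(\lambda)\le\beta$ on $\Sigma$. Since $p$ vanishes near $\lambda$, differentiation of (7) gives

$$\int\frac{d\nu(w)}{w-\lambda}=0\qquad(\lambda\in\Sigma). \tag{17}$$

Complete $\nu$ to a probability measure $\nu'$ by a mass at infinity. By (17),

$$\int\Big|\frac w{w-\lambda}\Big|^2d\nu'(w)=1+v_p(\lambda)\le1+\beta. \tag{18}$$

Let $\lambda_0=1-\rho^2$, a point of $\Sigma$, and let $t(w)=|w/(w-\lambda_0)|^2$. The mean of the integrand in (18) over the circle $|\lambda-1|=\rho$ is

$$\frac{|w|^2}{|w-1|^2-\rho^2}=\frac{(1-\rho^2)\,t}{1-\rho^2t}.$$

This is a convex function of $\log t$ for $t<\rho^{-2}$, and $\int\log t\,d\nu'=2p(0)$ by (7). Jensen's inequality gives

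$$\frac{(1-\rho^2)e^{2p(0)}}{1-\rho^2e^{2p(0)}}\le1+\beta,\qquad\text{that is,}\qquad e^{-2p(0)}\ge1-\omega(1-\rho^2).$$

Lemma 1 now shows that $\varepsilon_n^2\ge(1-\omega(1-\rho^2))^n$.

On the other hand, $\mathbb EW_j^2=\omega^{-1}I$. So for any real matrix $A$,

$$\mathbb E\|e-\omega W_jAe\|^2=(1-\omega)\|e\|^2+\omega\|(I-A)e\|^2 .$$

We have obtained the random counterpart of Theorems 3 and 4 of [9].

**Theorem 2.** *Let $d$ be even and $0<\rho<1$. For the class of real matrices of order $d$ with $\|I-A\|\le\rho$, and also for its normal members alone,*

$$\varepsilon_n^2=\Big(1-\frac{b\,(1-\rho^2)}{b+d+1}\Big)^n\qquad(n=1,2,\dots).$$

*This value is attained by $n$ steps of random relaxation with the fixed factor $\omega=b/(b+d+1)$.*

**6. Positive definite matrices.** Let $a_1\ge\dots\ge a_d\ge m>0$. Let $\mathcal C$ consist of the symmetric matrices whose $k$th largest eigenvalue lies in $[m,a_k]$ for every $k$. Put

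$$L=a_1,\qquad\kappa=L/m,\qquad\Phi=\sum_{k=1}^dk^{-1/2}(a_k/m)^{1/4}.$$

Here $\Sigma=[m,L]$. The letters $c$ and $C$ now denote positive absolute constants.

**Theorem 3.** *If $\kappa\ge2$, then*

$$c\Big(\sqrt\kappa+\frac{\Phi^2}b\Big)\le\frac1R\le C\Big(\sqrt\kappa+\frac{\Phi^2}b\Big). \tag{19}$$

*The upper bound is attained by a stationary method that stores $O(\log\kappa)$ vectors.*

**Proof of the lower bound.** Scale so that $m=1$. By Lemma 1 it suffices to bound $p(0)$ when $p\in\mathcal P$, $p(0)>0$ and $v_p$ is admissible. First,

$$p(0)\le g_X(0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac C{\sqrt\kappa}.$$

It remains to show that $p(0)\le Cb/\Phi^2$.

Let $\bar v(\lambda)=\max_{1\le x\le\lambda}v_p(x)$. Choosing a maximizing point in each interval $[1,a_k]$ gives the spectrum of a member of $\mathcal C$. Hence

$$\sum_k\bar v(a_k)\le b. \tag{20}$$

Identity (17) holds for any $\Sigma$. Together with (7) and the inequality $\log|1-x|\le-\operatorname{Re}x+|x|^2/2$, it gives

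$$p(w)\le\frac{v_p(\lambda)}{2\lambda^2}\,|w-\lambda|^2\qquad(\lambda\in\Sigma). \tag{21}$$

Put $\tilde p(\zeta)=p(1+\zeta^2)$ and $r_0=\sqrt{\kappa-1}$. Then $\tilde p$ is subharmonic and vanishes on $[-r_0,r_0]$. For $0<r\le r_0$ let

$$F(r)=\sup\{\tilde p(\zeta)/\operatorname{Im}\zeta:\ |\zeta|\le r,\ \operatorname{Im}\zeta>0\},\qquad V=\bar v(1+r^2).$$

On the semicircle $|\zeta|=r$, inequality (21) with $\lambda=1+r^2$ gives $\tilde p\le2V\operatorname{Im}\zeta/r$. By the maximum principle, $F(r)\le2V/r$. Also $F(r)\ge\tilde p(i)=p(0)$ when $r\ge1$.

Let $r\ge4$, write $F=F(r)$, and set $y_0=Fr^2/(64V)$, so that $y_0\le r/32$. For $r/2\le x\le3r/4$, inequality (21) with $\lambda=1+x^2$ gives

$$\tilde p(x+iy_0)\le32Vy_0^2/r^2=Fy_0/2.$$

The function $F\operatorname{Im}\zeta-\tilde p(\zeta)$ is nonnegative and superharmonic in the upper half-disk of radius $r$, and it is at least $Fy_0/2$ on this horizontal segment. By the minimum principle in the square standing on the segment, it is at least $cFy_0$ on the disk with center $(5+i)r/8$ and radius $r/16$.

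By Hopf's lemma and scaling, the harmonic measure of that disk in the half-disk is at least $c\operatorname{Im}\zeta/r$ for $|\zeta|\le r/4$. Thus $F(r/4)\le F(r)(1-cy_0/r)$, and so

$$\frac1{F(r/4)}\ge\frac1{F(r)}+\frac{c\,r}{\bar v(1+r^2)}. \tag{22}$$

Let $r_j=4^{-j}r_0$, and let $J$ be the first index with $r_J<4$; then $r_J\ge1$. Put $\ell_j=1+r_j^2$ for $j<J$, and $\ell_J=1$. We sum (22) over $r_0,\dots,r_{J-1}$, and also use $p(0)\le v_p(1)/2$, which follows from (21). The result is

$$\sum_{j=0}^J\frac{\sqrt{\ell_j}}{\bar v(\ell_j)}\le\frac C{p(0)}.$$

Assign each $k$ to the first $j$ with $\ell_j\le a_k$; then $a_k\le257\,\ell_j$. If $n_j$ indices are assigned to $j$, their values of $k^{-1/2}$ add up to at most $2\sqrt{n_j}$. By Cauchy's inequality and (20),

$$\Phi^2\le C\Big(\sum_j\sqrt{n_j}\,\ell_j^{1/4}\Big)^2\le C\sum_jn_j\bar v(\ell_j)\cdot\sum_j\frac{\sqrt{\ell_j}}{\bar v(\ell_j)}\le\frac{Cb}{p(0)}.$$

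**Proof of the upper bound.** Now let $J=\lfloor\log_4\kappa\rfloor$. For $0\le j\le J$, let $N_j$ be the number of $k$ with $a_k>4^{-j-1}L$. Put

$$\Gamma=\sum_{j=0}^J2^{-j/2}\sqrt{N_j},\qquad\theta_0=1,\qquad\theta_j=2^{-j/2}\sqrt{N_j}/\Gamma\quad(j\ge1).$$

Then $\sum_j\theta_j\le2$. Since $\sqrt N\le\sum_{k\le N}k^{-1/2}$, interchanging sums gives $\Gamma\le C\Phi\kappa^{-1/4}$.

For a parameter $0<\tau\le1$, define

$$\chi(s)=\sum_{j=0}^J\frac{\theta_js}{1+2^js},\qquad\sigma(s)=\frac{\chi(s)}{\chi(1/\tau)},$$

$$\psi(z)=\frac{m/2-2L\sigma(s)^2}{1-\sigma(s)^2},\qquad s=\frac{1-z}{\tau(1+z)}. \tag{23}$$

Note that $1/2\le\chi(1/\tau)\le2$. In the unit disk $\operatorname{Re}\sigma>0$, so $\psi$ omits $[m/2,2L]$. Also $\psi(0)=\infty$.

On the positive axis $\sigma$ increases from $0$, with $\sigma(s)\le4s$ and $\sigma(1/\tau)=1$. It therefore equals $1/(2\sqrt\kappa)$ at some $s_0$ with $1/(8\sqrt\kappa)\le s_0<1/\tau$. Hence $(\psi,q)$ is a generating pair with

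$$q=\frac{1-\tau s_0}{1+\tau s_0}\le\exp\Big(-\frac\tau{4\sqrt\kappa}\Big). \tag{24}$$

We estimate $v_\psi(\lambda)$ for $\lambda\in\Sigma$. Choose $j\le J$ with $4^{-j-1}L<\lambda\le4^{-j}L$, and put $\gamma=\big((\lambda-m/2)/(2L-\lambda)\big)^{1/2}$. Then $2^{-j-2}\le\gamma\le2^{-j}$, and

$$\Big|\frac\lambda{\lambda-\psi}\Big|\le\frac{2\gamma^2|1-\sigma^2|}{|\sigma^2+\gamma^2|}.$$

For $s=iy$ with $y>0$, every term of $\chi$ lies in the first quadrant. Consequently

$$\tfrac13\min(y,1)\le|\sigma|\le4\min(y,1),\qquad\operatorname{Re}\sigma\ge\frac{\theta_l2^ly^2}{2(1+4^ly^2)}\quad(0\le l\le J).$$

Subtracting $\chi(iy)$ from $\chi(1/\tau)$ term by term gives $|1-\sigma|^2\le16(1+\tau^2y^2)/(1+y^2)$. Normalized arc length on $|z|=1$ is $\tau\,dy/(\pi(1+\tau^2y^2))$. Hence

$$v_\psi(\lambda)\le C\tau\gamma^4\int_0^\infty\frac{dy}{(1+y^2)\,|\sigma(iy)^2+\gamma^2|^2}. \tag{25}$$

Three ranges contribute at most $C\gamma^{-3}$ to this integral:

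- For $y\le\gamma/8$ we have $|\sigma|\le\gamma/2$, so $|\sigma^2+\gamma^2|\ge3\gamma^2/4$.
- For $6\gamma\le y\le1$ we have $|\sigma|\ge y/3\ge2\gamma$, so $|\sigma^2+\gamma^2|\ge y^2/12$.
- For $y\ge1$ we have $|\sigma^2+\gamma^2|\ge(\operatorname{Re}\sigma)^2\ge1/16$.

In the remaining range $\gamma/8\le y\le6\gamma$, we have $|\sigma+i\gamma|\ge\gamma$ and $\operatorname{Re}\sigma\ge c\theta_j\gamma$. The function $\operatorname{Re}\,[1/(\sigma(s)-i\gamma)]$ is positive and harmonic in the right half-plane, and it is at most $1/\gamma$ at $s=\gamma$. Poisson's formula at that point gives

$$\int_0^{6\gamma}\frac{\operatorname{Re}\sigma}{|\sigma-i\gamma|^2}\,dy\le37\pi .$$

This range therefore contributes at most $C\gamma^{-3}/\theta_j$. Since $2^{-j/2}\sqrt{N_j}/\Gamma\le\theta_j\le1$ for every $j$, we conclude from (25) that

$$v_\psi(\lambda)\le C\tau\gamma/\theta_j\le C\tau\,\Gamma\,2^{-j/2}/\sqrt{N_j}.$$

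If $\lambda$ is the $k$th largest eigenvalue of a member of $\mathcal C$, then $N_j\ge k$ and $2^{-j/2}\le(4a_k/L)^{1/4}$. Summing over $k$ gives

$$\sum_kv_\psi(\lambda_k)\le C\tau\,\Phi^2/\sqrt\kappa .$$

Take $\tau=\min(1,\,cb\sqrt\kappa/\Phi^2)$, with $c$ so small that this sum is at most $b/2$. Then $v_\psi$ is admissible, and Lemma 2 with (24) gives the upper bound in (19). The function $\psi$ is rational of degree at most $2J+2$, so the method (11) is a recurrence of length $O(\log\kappa)$. ∎

To compare (19) with the bounds quoted in the introduction, take $b=1$. Hölder's inequality gives $\Phi^2\le C\big(d\sum_ka_k/m\big)^{1/2}$, so the order in (19) is never worse than that of [5]. When all $a_k$ are equal, both are $d\sqrt\kappa$, and (19) shows that no method (2) improves on this order. When $a_k=k^{-2}$ and $m=d^{-2}$, the bound of [5] is of order $d^{3/2}$, whereas the true order is $d\log^2d$. In general

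$$\sum_k\sqrt{a_k/m}\ \le\ \Phi^2\ \le\ (1+\log d)\sum_k\sqrt{a_k/m},$$

and the same example shows that the logarithm can occur.

We remark finally that Lemma 1 uses (5) only as a lower bound, that Lemma 2 uses it only as an upper bound, and that neither requires $b$ to be an integer. Theorem 3 therefore holds, with other constants, for any independent identically distributed $W_t$ of mean $I$ for which the covariance of $W_tr$ lies between two fixed positive multiples of $\|r\|^2I/b$.
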